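# A Short Proof of the Multi-Class Deep Boosting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and elementary proof of the margin bound of Kuznetsov, Mohri, and Syed for multi-class convex ensembles, with all of its stated constants. The main step is a replacement inequality that compares a multi-class loss directly with the scores of individual classes. It takes the place of symmetrization, Talagrand's contraction lemma, and the Rademacher analysis of the maximum over classes. The only results quoted are Hoeffding's lemma and McDiarmid's inequality. The replacement inequality also saves a factor of almost two, which lets us close two gaps in the original proof.

## 1 Introduction

Margin bounds explain why a vote of many predictors can generalize well. In their classical form, they charge an ensemble for the complexity of the whole base family [Schapire et al., 1997, Koltchinskii and Panchenko, 2002]. Cortes, Mohri, and Syed [2014] gave a finer guarantee for binary classification, in which each sub-family is charged in proportion to the weight it receives. Kuznetsov, Mohri, and Syed [2014] extended it to $c$ classes. Their main theorem is the subject of this paper.

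The original proof has two layers. The outer layer approximates the ensemble by an average of $n$ randomly drawn base functions, following Schapire et al. [1997], and takes a union bound over their sub-families, following Cortes et al. [2014]. The inner layer is a bound for a single hypothesis set. It uses symmetrization, a modified margin, Talagrand's lemma [Ledoux and Talagrand, 1991], a splitting of the sample by label, and a lemma on the complexity of maxima [Mohri et al., 2012].

We keep the idea of the outer layer and replace all five steps of the inner layer by one inequality, proved by evaluating a supremum at two functions. Replacing one summand at a time in the presence of an arbitrary offset is the method of Meir and Zhang [2003], extended to vector-valued functions by Maurer [2016] and Cortes et al. [2016]. Those arguments start from a sum that has already been symmetrized. Ours starts from the empirical process itself with a random sample size, a binomial form of Poissonization [van der Vaart and Wellner, 1996].

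The closest later result is the structured prediction bound of Cortes et al. [2016], which has a shifted empirical margin and a larger remainder. Sharp margin bounds for binary voting classifiers [Larsen and Schalburg, 2025, Høgsgaard, 2026] concern a single base family. We know of no other complete proof of the multi-class inequality with its stated constants.

Section 2 states the theorem, and Section 3 presents the two estimates from which it follows. Appendices A–C contain the full proofs. Appendix D compares them with earlier arguments and describes the two gaps.

## 2 Multi-class margin guarantee for convex ensembles

Let $\mathcal X$ be an input space and $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. A sample $S=(z_1,\dots,z_m)$ of pairs $z_i=(x_i,y_i)$ is drawn i.i.d. from a distribution $\mathcal D$. We write $P\varphi$ for the mean of a function $\varphi$ under $\mathcal D$, and $P_S\varphi$ for its average over $S$. For $f\colon\mathcal X\times\mathcal Y\to\mathbb R$, define
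$$
\rho_f(x,y)=f(x,y)-\max_{j\ne y}f(x,j),\qquad R(f)=P\,1_{\rho_f\le0},\qquad \widehat R_{S,\rho}(f)=P_S\,1_{\rho_f\le\rho}.
$$
For a family $G$ of such functions, let $\Pi_1(G)=\{x\mapsto g(x,j):g\in G,\ j\in\mathcal Y\}$. Its Rademacher complexity is
$$
\mathfrak R_m(\Pi_1(G))=\frac1m\,\mathrm E\sup_{\varphi\in\Pi_1(G)}\sum_{i=1}^m\sigma_i\varphi(x_i)\ \ge 0,
$$
where the $\sigma_i$ are independent uniform signs. As usual, all suprema are assumed measurable.

Let $H_1,\dots,H_p$ be families of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$, and let $\mathcal F=\operatorname{conv}(\bigcup_kH_k)$. We write its elements as $f=\sum_{t=1}^T\alpha_th_t$, with $\boldsymbol\alpha$ a probability vector and $h_t\in H_{k_t}$.

**Theorem 1** (stated by Kuznetsov et al. [2014]). *Let $p>1$, $\rho>0$ and $\delta>0$. With probability at least $1-\delta$, every $f=\sum_t\alpha_th_t\in\mathcal F$ satisfies*
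$$
R(f)\le\widehat R_{S,\rho}(f)+\frac{8c}{\rho}\sum_{t=1}^T\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))+\frac{2}{c\rho}\sqrt{\frac{\log p}{m}}+\sqrt{\Big\lceil\frac4{\rho^2}\log\Big(\frac{c^2\rho^2m}{4\log p}\Big)\Big\rceil\frac{\log p}{m}+\frac{\log\frac2\delta}{2m}}. \tag{1}
$$

The proof is in Appendix A. For $\delta<1$, the last radicand can be negative only if the third term exceeds one, and we then read the root as zero.

For fixed $\delta$, $\rho\le1$ and $c^2\rho^2m\ge4e\log p$, the last two terms of (1) are $O\Big(\sqrt{\frac{\log p}{\rho^2m}\log\frac{c^2\rho^2m}{4\log p}}\Big)$. This gives the asymptotic form in the original statement, where $\Pi_1$ is left implicit.

## 3 Two elementary estimates

We use the following two classical facts.

- **Hoeffding's lemma** [Hoeffding, 1963]. If $X$ takes values in $[0,1]$, then $\mathrm E\,e^{s(X-\mathrm EX)}\le e^{s^2/8}$ for all real $s$.
- **McDiarmid's inequality** [McDiarmid, 1989]. If changing one point of $S$ changes $Z(S)$ by at most $1/m$, then $\Pr[Z>\mathrm EZ+s]\le e^{-2ms^2}$ for all $s>0$.

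We also need one property of the margin. Given functions $g,g'$ and a point $z=(x,y)$, put $d_j=g(x,j)-g'(x,j)$, and let $y'$ attain $\max_{j\neq y}g'(x,j)$. Then
$$
d_y-\max_{j\ne y}d_j\ \le\ \rho_g(z)-\rho_{g'}(z)\ \le\ d_y-d_{y'}. \tag{2}
$$
The left inequality is the sub-additivity of the maximum. The right one follows from $\rho_g(z)\le g(x,y)-g(x,y')$.

### 3.1 A single hypothesis set

Throughout, let $\tau=2/(2\sqrt m-1)$.

**Theorem 2.** *Let $G$ be a family of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$, let $\Phi\colon\mathbb R\to[0,1]$ be $\frac1\gamma$-Lipschitz, and put $\ell_g=\Phi\circ\rho_g$. Then*
$$
\mathrm E\sup_{g\in G}\,(P\ell_g-P_S\ell_g)\le\frac{2c(1+\tau)}{\gamma}\,\mathfrak R_m(\Pi_1(G)).
$$

The proof is in Appendix B. It spreads about $m$ sample points over $cm$ steps, and replaces each step by the signed score of one random class. The replacement works because, by (2), any change in the margin is controlled by the scores of just two classes.

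### 3.2 Sampling from an ensemble

Given $f=\sum_t\alpha_th_t\in\mathcal F$, draw $t_1,\dots,t_n$ independently from $\boldsymbol\alpha$ and put $g=\frac1n\sum_{i=1}^nh_{t_i}$. Let $\mathrm E_g$ denote the expectation over this draw.

**Theorem 3.** *Let $n\ge1$ and $0<\gamma<\rho$, and put*
$$
\eta=\frac{4c^{1/4}}{e\,n\gamma(\rho-\gamma)}\,e^{-n(\rho-\gamma)^2/8}.
$$
*There is a $\frac1\gamma$-Lipschitz function $\Phi\colon\mathbb R\to[0,1]$ such that, for all $f\in\mathcal F$ and all $z$,*
$$
1_{\rho_f(z)\le0}-\frac\eta2\ \le\ \mathrm E_g\,\Phi(\rho_g(z))\ \le\ 1_{\rho_f(z)\le\rho}+\frac\eta2 .
$$

This is a version, for a Lipschitz loss, of the sampling estimate of Schapire et al. [1997]. It is proved in Appendix C.

## 4 Conclusion

The multi-class deep boosting bound follows from a replacement inequality, a sampling estimate and one union bound. No separate symmetrization or contraction theorem is needed. The argument also gives a more flexible inequality, (3) below, whose leading constant can be taken close to $2c/\rho$ for large $m$, at the cost of a larger remainder.

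## A Proof of Theorem 1

We first combine Theorems 2 and 3 into a bound with two free parameters, and then choose the parameters to match (1).

*Proof.* We may assume $\delta<1$. Fix $n\ge1$ and $0<\gamma<\rho$, and take $\Phi$ and $\eta$ from Theorem 3. Write $\ell_g=\Phi\circ\rho_g$ and $r_k=\mathfrak R_m(\Pi_1(H_k))$.

**The general bound.** For a word $w\in\{1,\dots,p\}^n$, let $G_w=\frac1n(H_{w_1}+\dots+H_{w_n})$. Suprema are sub-additive, so $\mathfrak R_m(\Pi_1(G_w))\le\frac1n\sum_ir_{w_i}$. Apply Theorem 2 and McDiarmid's inequality to each of the $p^n$ families $G_w$. With probability at least $1-\delta$, for all $w$ and all $g\in G_w$,
$$
P\ell_g-P_S\ell_g\le\frac{2c(1+\tau)}{\gamma}\cdot\frac1n\sum_{i=1}^nr_{w_i}+\sqrt{\frac{n\log p+\log\frac1\delta}{2m}}.
$$
On this event, take any $f\in\mathcal F$. The function $g$ sampled from $f$ lies in $G_w$ with $w_i=k_{t_i}$, so we may average the inequality over $g$. By Theorem 3, the left side averages to at least $R(f)-\widehat R_{S,\rho}(f)-\eta$. Hence
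$$
R(f)\le\widehat R_{S,\rho}(f)+\frac{2c(1+\tau)}{\gamma}\sum_{t=1}^T\alpha_tr_{k_t}+\eta+\sqrt{\frac{n\log p+\log\frac1\delta}{2m}}. \tag{3}
$$

**The constants.** Put $\epsilon=\frac2\rho\sqrt{\frac{\log p}m}$ and $L=2\log\frac c\epsilon$. The last two terms of (1) are $\epsilon/c$ and a root $u$ with $u^2\ge\epsilon^2L+\frac{\log(1/\delta)}{2m}$. We may assume $\rho<1$ and $\epsilon/c+u<1$, since otherwise the right side of (1) is at least one.

Integrating $4(1-v)\le1/v$ over $[\epsilon/c,1]$ gives $1-\epsilon/c\le\sqrt L/2$. Since $\epsilon\sqrt L\le u<1-\epsilon/c$, we get $\epsilon<\frac12$. Therefore $L>\log16$. Also $2\sqrt m\ge4\sqrt{\log2}/\epsilon>3.3/\epsilon$, which gives $\tau<\frac34\epsilon<\frac38$. Choose
$$
\gamma=\frac{(1+\tau)\rho}4,\qquad n=\Big\lceil\frac{8L-5}{\rho^2}\Big\rceil,\qquad\text{so that}\quad 17<8L-5\le n\rho^2\le8L-4 .
$$
The coefficient of the complexity term in (3) is now $8c/\rho$. Since $\frac{n\log p}{2m}=\frac{n\rho^2\epsilon^2}8\le\epsilon^2L-\frac{\epsilon^2}2$ and $u<1$, the root in (3) is at most
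$$
\sqrt{u^2-\epsilon^2/2}\le u-\epsilon^2/4 .
$$

It remains to show that $\eta\le\epsilon/c+\epsilon^2/4$. We have $\gamma(\rho-\gamma)\ge\frac3{16}\rho^2$ and $(\rho-\gamma)^2\ge\frac{9-6\tau}{16}\rho^2$, so
$$
\eta\le\frac{64\,c^{1/4}}{51e}\,e^{-(8L-5)(9-6\tau)/128}\le\Big[\frac{64}{51e}\,e^{45/128}\,\epsilon^{-3\tau/2}\Big]\,\frac\epsilon c\,(c\epsilon)^{\frac18+\frac{3\tau}4}.
$$
As $\epsilon^{-3\tau/2}\le\epsilon^{-9\epsilon/8}\le e^{9/(8e)}$, the bracket is at most $\frac{64}{51}e^{-0.23}<1$. The exponent of $c\epsilon$ lies in $[0,\frac12]$, so the last factor is at most $\max(1,\sqrt{c\epsilon})\le1+c\epsilon/4$. This gives the required bound on $\eta$. □

## B Proof of Theorem 2

*Proof.* Let $z=(x,y)\sim\mathcal D$, a uniform class $J\in\mathcal Y$ and a uniform sign $\sigma$ be independent. Define two random functions on $G$:
$$
U(g)=\begin{cases}-\ell_g(z)&\text{if }J=1,\\[2pt] \frac1{c-1}P\ell_g&\text{otherwise,}\end{cases}\qquad\qquad V(g)=\frac2\gamma\,\sigma\,g(x,J).
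$$

**Replacement.** We claim that, for every bounded $b\colon G\to\mathbb R$,
$$
\mathrm E\sup_G\,(b+U)\le\mathrm E\sup_G\,(b+V). \tag{4}
$$
Fix $z$ and $g,g'\in G$, with $d_j$ as in (2). By (2), there is a class $j\ne y$ with $\ell_{g'}(z)-\ell_g(z)\le(|d_y|+|d_j|)/\gamma$.

The pair $(J,\sigma)$ takes $2c$ equally likely values. Evaluate $b+V$ at $g$ for the two values $(y,\operatorname{sgn}d_y)$ and $(j,\operatorname{sgn}d_j)$, with $\operatorname{sgn}0=1$, and at $g'$ for all the others. Since $V(g')$ averages to zero over the $2c$ values,
$$
\begin{aligned}
\mathrm E_{J,\sigma}\sup_G\,(b+V)&\ge\frac{c-1}c\,b(g')+\frac1c\,b(g)+\frac{|d_y|+|d_j|}{c\gamma}\\
&\ge\frac{c-1}c\Big[b(g')+\frac{\ell_{g'}(z)}{c-1}\Big]+\frac1c\big[b(g)-\ell_g(z)\big].
\end{aligned}
$$
Take the supremum over $g$, then the expectation over $z$, then the supremum over $g'$. The right side becomes $\mathrm E\sup_G(b+U)$, which proves (4).

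Now take $cm$ copies each of $U$ and $V$, all independent. Replace the $U_i$ by the $V_i$ one at a time, applying (4) conditionally with $b$ the sum of the other terms. This gives
$$
\mathrm E\sup_G\sum_{i=1}^{cm}U_i\le\mathrm E\sup_G\sum_{i=1}^{cm}V_i. \tag{5}
$$

**Return to sample size $m$.** Let $N$ be binomial with parameters $cm$ and $1/c$. It has mean $m$ and variance at most $m$, so $\kappa=\frac12\mathrm E|N-m|\le\frac12\sqrt m$. Moreover, $\mathrm E\min(N,m)=m-\kappa$ and $\mathrm E\max(N,m)=m+\kappa$.

For the left side of (5), extend $S$ to an i.i.d. sequence $z_1,z_2,\dots$ independent of $N$. The sum of the $U_i$ has the same law as
$$
W(g)=\frac{cm-N}{c-1}\,P\ell_g-\sum_{i=1}^N\ell_g(z_i).
$$
Condition on $S$ up to its order. Then $\ell_g(z_i)$ has mean $P_S\ell_g$ for $i\le m$ and $P\ell_g$ for $i>m$. Thus $W(g)$ has conditional mean
$$
mP\ell_g-(m-\kappa)P_S\ell_g-\kappa P\ell_g=(m-\kappa)(P\ell_g-P_S\ell_g).
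$$
By Jensen's inequality, the left side of (5) is at least $(m-\kappa)\,\mathrm E\sup_g(P\ell_g-P_S\ell_g)$.

For the right side, note that for every $k\ge0$,
$$
\mathrm E\sup_{\varphi\in\Pi_1(G)}\sum_{i=1}^k\sigma_i\varphi(x_i)\le\max(k,m)\,\mathfrak R_m(\Pi_1(G)).
$$
For $k\le m$, this is Jensen's inequality. For $k>m$, write the sum as $k/m$ times the average of its sub-sums with $m$ terms. Now group the $V_i$ by their class $J_i$. Each of the $c$ groups has size distributed as $N$, so the right side of (5) is at most $\frac{2c}\gamma(m+\kappa)\,\mathfrak R_m(\Pi_1(G))$.

The theorem follows, since $\frac{m+\kappa}{m-\kappa}\le\frac{2\sqrt m+1}{2\sqrt m-1}=1+\tau$. □

## C Proof of Theorem 3

*Proof.* Put $s=\frac{\rho-\gamma}2$, $\lambda=ns$ and $a=s-\frac{\log c}{4\lambda}$. Let $\Phi$ equal $1$ on $(-\infty,a]$, equal $0$ on $[a+\gamma,\infty)$, and be affine in between. Since $\max(v,0)\le e^{\lambda v}/(e\lambda)$ for all real $v$,
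$$
1-\Phi(v)\le\frac{e^{\lambda(v-a)}}{e\lambda\gamma},\qquad\Phi(v)\le\frac{e^{\lambda(a+\gamma-v)}}{e\lambda\gamma}. \tag{6}
$$

Fix $f$ and $z=(x,y)$, omit $z$ from the notation, and let $d_j=g(x,j)-f(x,j)$. By independence and Hoeffding's lemma, $\mathrm E_g\,e^{\pm2\lambda d_j}\le e^{\lambda^2/(2n)}$. Apply (2) with $g'=f$, the Cauchy–Schwarz inequality, and $\max_je^{2\lambda d_j}\le\sum_je^{2\lambda d_j}$. These give
$$
\mathrm E_g\,e^{\lambda(\rho_g-\rho_f)}\le e^{\lambda^2/(2n)},\qquad\mathrm E_g\,e^{\lambda(\rho_f-\rho_g)}\le\sqrt c\;e^{\lambda^2/(2n)} .
$$
Combining this with (6), we obtain
$$
\mathrm E_g[1-\Phi(\rho_g)]\le\frac{e^{\lambda^2/(2n)-\lambda a}}{e\lambda\gamma}\quad\text{if }\rho_f\le0,\qquad
\mathrm E_g\,\Phi(\rho_g)\le\frac{\sqrt c\;e^{\lambda^2/(2n)-\lambda(2s-a)}}{e\lambda\gamma}\quad\text{if }\rho_f>\rho .
$$
Both bounds equal $c^{1/4}e^{-ns^2/2}/(e\lambda\gamma)=\eta/2$. In the remaining cases, the claimed inequalities follow from $0\le\Phi\le1$. □

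## D Relationship with other proofs

Nothing in this appendix is used in the proofs above.

**The original argument.** The proof in Appendix B of Kuznetsov et al. [2014] has two gaps.

First, it invokes that paper's Theorem 3 to bound $R_\rho(g)-\widehat R_{S,\rho}(g)$, where $R_\rho(g)=P\,1_{\rho_g\le\rho}$. That theorem bounds only $R(g)-\widehat R_{S,\rho}(g)$, and the version with equal margins is false. To see this, take $c=2$, $\rho=\frac12$, $m\geq 2$, $x$ uniform on $[0,1]$, and $y=1$ always. Let $G$ consist of the functions
$$
g_A(x,1)=\tfrac12+\tfrac1m1_{x\in A},\qquad g_A(x,2)=0,\qquad A\text{ finite}.
$$
Then $\mathfrak R_m(\Pi_1(G))\le\frac1{2\sqrt m}+\frac1m$. Yet $R_\rho(g_A)-\widehat R_{S,\rho}(g_A)=1$ whenever $A$ contains the sample inputs.

Second, the value of $n$ chosen there bounds $ce^{-n\rho^2/8}$ by $\frac2\rho\sqrt{\log p/m}$. This is $c$ times the third term of (1).

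We avoid the first gap by reserving a part $\gamma$ of the margin for a Lipschitz loss, which leaves only $\rho-\gamma$ for the sampling error. With the original single-set constant $4c$, the coefficient $8c/\rho$ would require $\gamma=\rho/2$, and our error term $\eta$ would be too large. Theorem 2 allows $\gamma$ close to $\rho/4$. This leaves enough room to recover both remainder terms exactly as stated.

**The constant $2c$.** Maximov and Reshetova [2015, Lemma 1] state that the Rademacher complexity of the margin class is at most the sum of the complexities of the $c$ score classes. Together with symmetrization and contraction, this would give Theorem 2 without the factor $1+\tau$. We do not rely on it. As we read their induction on the set of labels, the inductive step omits the true-label score of examples whose label was added earlier.
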